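# A Speed Limit for Gradient Descent in Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting neurons can make the Hessian at a global minimum arbitrarily better conditioned. We determine how much of this improvement gradient descent can use. For a fixed target and given widths, we study the best linear convergence rate attained from a set of initializations of positive measure. With at most $s-1$ surplus neurons per layer, the speed-up over the minimal network is at most $s^2$, and this is sharp at every depth. With one hidden layer, it is also at most the square of the output dimension, so scalar targets gain nothing from any width. Large width is always harmful for tanh networks: the best time constant grows at least polynomially in the width at every depth. For one hidden layer and $d\ge3$ inputs with a regular density, it has exact order $n^{d/(d-1)}$. For tanh networks these results cover all global minima. On the symmetry orbit of the target, the speed limit holds for every smooth activation and every compactly supported data distribution.

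## 1 Introduction

A network that is wider than its target represents that target in many ways, because neurons can be duplicated or added in cancelling groups (Fukumizu and Amari, 2000; Şimşek et al., 2021). Sareen et al. (2026) show that duplication acts on the Hessian as a diagonal preconditioner, and propose this as a reason why wide networks train faster. They establish that better-conditioned minima exist, and leave the connection to training open. Other work points in the opposite direction: surplus neurons can destroy linear convergence (Xu and Du, 2023; Zhang, Zhang and Luo, 2023).

We ask what rate is possible at each width when the step size and the region of initialization are chosen as favourably as possible. The answer has two parts.

**Effect 1: Bounded Acceleration.** Width can accelerate gradient descent, but only through copies whose outgoing weights are linearly independent. The gain never exceeds what an even split would predict.

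**Effect 2: Unavoidable Slowdown.** Linear convergence requires the surplus neurons to supply independent features. A wide network has too many of these for them to remain well conditioned.

**Contributions.**

- We show that the best achievable rate is determined exactly by the minima at which the Hessian has no flat directions beyond the symmetry orbit (Section 4).
- We bound the speed-up from width at every depth, and construct networks that attain the bound in the limit (Section 5).
- We prove that the best achievable rate deteriorates polynomially with width, and find the exact exponent for one hidden layer (Section 6).

Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

**Networks and Loss.** Fix a depth $L\ge2$, widths $\mathbf n=(n_0,\dots,n_L)$ with $n_0=d$ and $n_L=q$, and a smooth activation $\sigma$. For $\theta=(W_1,\dots,W_L)\in\mathbb R^p$, put
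$$h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f_\theta=z^L .$$
The input distribution $\mathcal D$ has compact support, which may be finite. The loss is $\mathcal L(\theta)=\frac12\|f_\theta-f^*\|^2_{L^2(\mathcal D)}$. At a zero of the loss, the Hessian is $H_\theta=J^\top J$, where $J$ is the derivative of $\theta\mapsto f_\theta$. We write $\kappa(H_\theta)$ for the ratio of its largest to its smallest *positive* eigenvalue.

**Realizability.** The target is a teacher $f^*=f_{\theta^*}$ of the same depth, with widths $\mathbf r\le\mathbf n$. As in Sareen et al. (2026), we assume that the teacher's own Hessian $H$ is positive definite.

**Convergence Rates.** Gradient descent is $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. Call $\eta>0$ *admissible* if $I-\eta\nabla^2\mathcal L(\theta)$ is invertible for almost every $\theta$. Each $\theta$ is singular for at most $p$ step sizes, so all but countably many step sizes are admissible.

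The *rate* and *time constant* of a trajectory are
$$\rho=\limsup_{t\to\infty}\mathcal L(\theta_t)^{1/(2t)},\qquad \kappa_{\rm eff}=\frac{1+\rho}{1-\rho},$$
with $\kappa_{\rm eff}=\infty$ if $\rho\ge1$. For large $\kappa_{\rm eff}$, reaching loss $\epsilon$ takes about $\frac14\kappa_{\rm eff}\log(1/\epsilon)$ steps as $\epsilon\to0$.

Our object of study is the **optimal time constant** $\kappa^*(\mathbf n)$. It is the infimum of the numbers $k$ such that, for some admissible $\eta$, a set of initializations of positive Lebesgue measure converges to the teacher's symmetry orbit (Section 3) with $\kappa_{\rm eff}\le k$. A lower bound on $\kappa^*$ therefore holds almost surely under every initialization that has a density, even one designed with knowledge of the teacher.

## 3 Characterizing the Symmetry Orbit

A *pattern* $P$ partitions each layer of the student into classes:

- one nonempty *teacher class* for each teacher neuron of that layer;
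- any number of *spare classes*;
- possibly one *null class*, if $\sigma(0)=0$.

It also gives each neuron a sign $\tau_i$, which must be $+1$ unless $\sigma$ is odd. Each input and each output is its own teacher class, with sign $+1$. We write $m_a$ for the size of class $a$.

For a neuron $i$ and a non-null class $b$ of the previous layer, set
$$\bar W_{ib}=\tau_i\sum_{j\in b}\tau_jW_{ij}.$$
Put $W^*_{ab}=0$ for spare $b$, and let $A_P$ be the affine subspace defined by
$$
\begin{aligned}
\bar W_{ib}&=W^*_{ab}&&\text{if $i$ is in the teacher class $a$},\\
\bar W_{ib}&=\bar W_{i'b}&&\text{if $i,i'$ are in the same spare class},\\
\bar W_{ib}&=0&&\text{if $i$ is null}.
\end{aligned}\tag{1}
$$
Its direction space $T_P$ is given by the same equations with $W^*=0$.

By induction on the layer, $\tau_ih_i$ is a common function $h_a$ for all $i\in a$. It is the teacher's activation on a teacher class and zero on a null class. Hence $f_\theta=f^*$ on $A_P$.

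The **symmetry orbit** is the finite union $\mathcal O=\bigcup_PA_P$. It contains every network produced from the teacher by the post-activation splits, per-weight splits and 0-type neurons of Sareen et al. (2026).

**Proposition 3.1 (Completeness).** *Let $\sigma=\tanh$, and let the support of $\mathcal D$ have nonempty interior. Then $\mathcal O$ is the set of all global minima. Every trajectory with $\sum_t\mathcal L(\theta_t)^{1/2}<\infty$ converges to a point of $\mathcal O$.*

In this case, convergence to the orbit can be dropped from the definition of $\kappa^*$. The first assertion is a form of the identifiability theorem of Vlačić and Bölcskei (2021). We include a short proof because its main lemma is needed again later.

## 4 Optimization Properties

### 4.1 Minima Reached at a Linear Rate

At every $\theta\in A_P$ we have $T_P\subseteq\ker H_\theta$. Call $\theta$ **nondegenerate**, with pattern $P$, if equality holds.

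**Theorem 4.1 (Achievable Rates).** *For admissible $\eta$ and almost every $\theta_0$, the following holds. If $\theta_t\to\theta\in A_P$ and $\sum_t\mathcal L(\theta_t)^{1/2}<\infty$, then $\theta$ is nondegenerate with pattern $P$, and $\kappa(H_\theta)\le\kappa_{\rm eff}<\infty$. Moreover,*
$$\kappa^*(\mathbf n)=\inf\{\kappa(H_\theta):\theta\text{ is nondegenerate}\}.$$
*In particular, $\kappa^*(\mathbf r)=\kappa(H)$.*

Thus a trajectory that converges to a degenerate minimum almost surely fails to have loss $O(t^{-2-\delta})$ for any $\delta>0$, however well conditioned that minimum is.

### 4.2 Nondegenerate Splits

**Lemma 4.2 (Independent Copies).** *At a nondegenerate minimum, the neurons of each hidden teacher class have linearly independent outgoing weight vectors. Every class in hidden layer $l$ has at most $n_{l+1}+1$ neurons.*

A per-neuron split gives the copies proportional outgoing vectors, so it is always degenerate.

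> **Example: Good conditioning without speed.** Let $f^*(x)=m\tanh x$ with $x$ uniform on $[-1,1]$. Put $\phi=\tanh x$ and $\psi=x\operatorname{sech}^2x$. The teacher's Hessian is the Gram matrix of $(m\psi,\phi)$, so $\kappa(H)\asymp m^2$. An even $m$-way split has the positive spectrum of the Gram matrix of $(\sqrt m\,\psi,\sqrt m\,\phi)$, whose condition number does not depend on $m$. Nevertheless, the next theorem gives $\kappa^*(\mathbf n)\ge\kappa(H)$ at every width.

## 5 Acceleration by Splitting

### 5.1 The Speed Limit

Define
$$s_l=n_l-r_l+1\quad(1\le l\le L-2),\qquad s_{L-1}=\min\{n_{L-1}-r_{L-1}+1,\ q\},\qquad s=\max_l s_l .$$
Let $m$ assign an integer $1\le m_a\le s_l$ to each teacher neuron in hidden layer $l$, and $m_a=1$ to inputs and outputs. Let $K_m$ be the diagonal matrix with entry $m_b/m_a$ on the teacher weight from $b$ to $a$. This is the preconditioner of the even split with multiplicities $m$.

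**Theorem 5.1 (Speed Limit).** *For every architecture,*
$$\kappa^*(\mathbf n)\ \ge\ \min_m\kappa\big(K_m^{1/2}HK_m^{1/2}\big)\ \ge\ \frac{\kappa^*(\mathbf r)}{s^2}.\tag{2}$$
*Furthermore:*

*(a) If $H_1$ and $H_L$ are the diagonal blocks of $H$ for the first and last layers, then $\kappa^*(\mathbf n)\ge\lambda_{\max}(H_L)/\lambda_{\min}(H_1)$ at all widths.*

*(b) With one hidden layer, $\kappa^*(\mathbf n)\ge\kappa^*(\mathbf r)/q^2$ at all widths, and $\kappa^*$ is minimized at some width $n_1\le qr_1$.*

Part (a) says that width cannot repair ill-conditioning caused by gradients that vanish towards the input. Part (b) says that the minimal width is optimal for a scalar target with one hidden layer.

### 5.2 Attaining the Limit

**Theorem 5.2 (Sharpness).** *Let $\sigma=\tanh$, $s\ge2$ and $\delta>0$. In each case below, there are a teacher and a uniform distribution on an interval for which $\kappa^*(\mathbf r)/\kappa^*(\mathbf n)\ge s^2-\delta$.*

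*(a) $L=2$ and $q\ge s$, with $\mathbf r=(1,1,q)$ and $\mathbf n=(1,s,q)$.*

*(b) Any $L\ge3$ and $q=1$, with $\mathbf r=(1,1,s+1,1,\dots,1)$ and $\mathbf n=(1,s,s+1,1,\dots,1)$.*

For scalar targets, a second hidden layer therefore changes the possible gain from none to quadratic in the surplus width. Both constructions use per-weight splitting.

## 6 Slowdown at Large Width

**Theorem 6.1 (Slowdown).** *Let $n$ be the largest hidden width. The constants below depend only on the teacher and $\mathcal D$.*

*(a) If $\sigma$ is odd, increasing, and concave on $[0,\infty)$, then*
$$\kappa^*(\mathbf n)\ge c\,n^{1/(2^L-L-1)}.$$

*(b) Let $L=2$, $\sigma=\tanh$ and $d\ge3$. Suppose $\mathcal D$ has a bounded density that is bounded below near the origin. Then*
$$c\,n^{d/(d-1)}\le\kappa^*(\mathbf n)\le C\,n^{d/(d-1)}.$$

No bound on the student's weights is assumed. The reason for (a) is that each neuron correlates with its own pre-activation, which lies in the span of the previous layer. Many features that correlate with one small subspace must have a large Gram eigenvalue.

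## 7 Discussion

### 7.1 Implications for Optimization

The positive spectrum of the Hessian is an unreliable guide to the convergence of wide networks. Uneven splits can improve it by more than (2) allows, but only at degenerate minima.

The conclusions survive two common changes to the optimizer (Appendix A.7). Heavy-ball momentum obeys the square roots of our lower bounds. With a separate step size for each layer, as in the NTK and maximal-update parameterizations, (2) holds relative to the minimal network with the same layerwise ratios. The lower bounds of Theorem 6.1 hold with unchanged constants.

### 7.2 Limitations and Future Work

Our rates are asymptotic in time. Width may still shorten the initial phase of training or raise the probability of reaching a global minimum. The finite-accuracy experiments of Sareen et al. (2026) are therefore consistent with our results.

We do not treat ReLU, stochastic gradients or adaptive methods. Our networks have no biases. Theorem 4.1 and inequality (2) extend to biases by making the constant $1$ an extra teacher class of size one in each layer. Proposition 3.1 does not extend as stated, since constant neurons then create further minima. We do not know the right exponent in Theorem 6.1(a) for $L\ge3$.

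## 8 Conclusion

Splitting symmetries can accelerate gradient descent by a factor of $s^2$ and no more. For a fixed tanh target, the best possible rate is reached at a finite width, and the optimal time constant diverges as the width grows.

## A Proof Details

### A.1 Proof of Proposition 3.1 (Completeness)

We use the theorem of Ax (1971). If analytic germs $y_1,\dots,y_k$ at $0\in\mathbb C^d$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(\partial y_i/\partial x_j).$$

Consider a tanh network whose first-layer pre-activations span the linear forms. Let $Y_l$ be a basis of the free abelian group generated by the pre-activations of hidden layer $l$. Put $\mathbb F_0=\mathbb C(x)$ and $\mathbb F_l=\mathbb F_{l-1}(e^{2y}:y\in Y_l)$. The activations of layer $l$ lie in $\mathbb F_l$, and $Y_l\subset\mathbb F_{l-1}$.

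**Lemma A.1.** *For each hidden layer $l$:*

*(i) The $x_j$ and the $e^{2y}$ with $y\in Y_1,\dots,Y_l$ are algebraically independent.*

*(ii) If $z_1,\dots,z_k$ are pre-activations of layer $l$, nonzero and distinct up to sign, then $1,\tanh z_1,\dots,\tanh z_k$ are linearly independent over $\mathbb F_{l-1}$.*

*Proof.* We induct on $l$. All pre-activations vanish at $0$, so a rational relation modulo constants among $Y_1,\dots,Y_l$ is an exact relation. Suppose one exists, and let $j$ be the highest layer it involves. Then $j\ge2$, and a nonzero linear combination of activations of layer $j-1$ lies in $\mathbb F_{j-2}$. This contradicts (ii) for that layer.

Ax's theorem now gives $\operatorname{trdeg}\mathbb F_l\ge d+\sum_{j\le l}|Y_j|$. This is the number of generators, which proves (i).

By (i), the elements $t=(e^{2y})_{y\in Y_l}$ are independent variables over $\mathbb F_{l-1}$. We have $\tanh z_i=(t^{\alpha_i}-1)/(t^{\alpha_i}+1)$ for nonzero integer vectors $\alpha_i$ that are distinct up to sign. Choose an integer vector $w$ such that the numbers $k_i=|w\cdot\alpha_i|$ are positive and distinct. The substitution $t_y=\zeta^{w_y}$ turns $\tanh z_i$ into $\pm(\zeta^{k_i}-1)/(\zeta^{k_i}+1)$. In any relation, the term with the largest $k_i$ has a pole at $\zeta=e^{\pi\mathrm i/k_i}$ that no other term has. This proves (ii). ∎

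Now let $\mathcal L(\theta)=0$. By analyticity, $f_\theta=f^*$ everywhere. Apply the lemma to the teacher and student placed side by side, adding unused first-layer neurons if necessary.

Since $H\succ0$, the teacher's pre-activations in each hidden layer are nonzero and distinct up to sign. For the same reason, each hidden teacher neuron has a nonzero outgoing weight.

Group the student's hidden neurons by their pre-activation up to sign. A class is a teacher class if it matches a teacher neuron of that layer, null if its pre-activation is zero, and spare otherwise. Expand each pre-activation and output in the independent activations of the previous layer. Comparing coefficients gives (1). It also shows that if the teacher class $a$ is nonempty and $W^*_{ab}\ne0$, then $b$ is nonempty. Descending from the outputs, all teacher classes are nonempty, so $\theta\in\mathcal O$.

Finally, the inputs, $\tanh$ and $\tanh'$ are bounded, so
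$$|\nabla_{W_l}\mathcal L|\le C\mathcal L^{1/2}\prod_{k>l}\|W_k\|.$$
If $\sum_t\mathcal L(\theta_t)^{1/2}<\infty$, then $W_L$ converges, hence so does $W_{L-1}$, and so on. The limit has zero loss. ∎

### A.2 Proof of Theorem 4.1 (Achievable Rates)

**Lemma A.2.** *Let $\Phi:\mathbb R^N\to\mathbb R^N$ be $C^2$, with preimages of null sets null. Let $A$ be an affine subspace of fixed points. For almost every $x_0$, the iterates have the following property. If $x_t\to x\in A$ and $\limsup|x_t-x|^{1/t}\le\rho<1$, then $D\Phi(x)$ has at least $N-\dim A$ eigenvalues of modulus at most $\rho$, counted with multiplicity.*

*Proof.* For rational $\gamma\in(0,1)$, let $A_\gamma$ consist of the points of $A$ where $D\Phi$ has no eigenvalue of modulus $\gamma$ and fewer than $N-\dim A$ of smaller modulus. If the property fails, then $x\in A_\gamma$ and $|x_t-x|=O(\gamma^t)$ for some $\gamma$ slightly above $\rho$.

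Fix $\gamma$ and $\bar x\in A_\gamma$, and put $B=D\Phi(\bar x)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $B$ for moduli below and above $\gamma$. Write $\|v\|_\gamma=\sup_t\gamma^{-t}|v_t|$. If $v_{t+1}=Bv_t+g_t$ and $\|v\|_\gamma<\infty$, then
$$v_t=B^t\Pi_-v_0+\sum_{k<t}B^{t-1-k}\Pi_-g_k-\sum_{k\ge t}B^{t-1-k}\Pi_+g_k ,$$
and therefore
$$\|v\|_\gamma\le C\big(|\Pi_-v_0|+\|g\|_\gamma\big).\tag{3}$$

Let $U$ be a small open ball around $\bar x$. Take two trajectories $x+u_t$ and $x'+u'_t$ that stay in $U$, with $x,x'\in A\cap U$ and $\|u\|_\gamma,\|u'\|_\gamma\le1$. Then $u_{t+1}=M_tu_t$ with $M_t=\int_0^1D\Phi(x+\vartheta u_t)\,d\vartheta$, and likewise for $u'$. For $v=u-u'$ we get
$$g_t=(M_t-B)v_t+(M_t-M'_t)u'_t,\qquad |g_t|\le2C'\operatorname{diam}(U)|v_t|+C'|x-x'|\gamma^t,$$
where $C'$ is a local Lipschitz constant of $D\Phi$. For small $U$, (3) yields
$$|v_0|\le2C\big(|\Pi_-v_0|+C'|x-x'|\big).$$

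The starting point $x+u_0$ is thus a Lipschitz function of $(x,\Pi_-u_0)$, which lies in a space of dimension less than $N$. These starting points form a null set. Countably many such balls cover the sets $A_\gamma$, and every failing trajectory enters one of the resulting null sets after finitely many steps. ∎

We prove the theorem in three steps.

**Step 1: Summable residuals decay geometrically.** Put $u_t=\theta_t-\theta$, $F_t=f_{\theta_t}-f^*$ and $e_t=\|F_t\|$. Let $J$ be the derivative at $\theta$, and let $\Pi$ project orthogonally onto $\ker J$. Define
$$y_t=\Pi u_t+J^\top F_t=(\Pi+H_\theta)u_t+O(|u_t|^2).$$
Then $|y_t|\asymp|u_t|$ for large $t$. Since $e_t=O(|u_t|)$, Taylor expansion gives
$$u_{t+1}-u_t=-\eta J^\top F_t+O(e_t|u_t|),\qquad F_{t+1}-F_t=J(u_{t+1}-u_t)+O(e_t|u_t|).$$
Hence $y_{t+1}=By_t+g_t$, with $B=I-\eta H_\theta$ and $|g_t|\le Ce_t|y_t|$.

Set $\bar y_t=\sup_{k\ge t}|y_k|$ and $\varepsilon_t=C\sum_{k\ge t}e_k$, so that $\varepsilon_t\to0$. Let $k\ge t+T$.

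- On the eigenspaces of $B$ with modulus below $1$, iterating forward from time $t$ bounds the component of $y_k$ by $(\beta^T+\varepsilon_t)\bar y_t$, for a fixed $\beta<1$.
- On the other eigenspaces, iterating backward from $y_\infty=0$ bounds it by $\varepsilon_t\bar y_t$.

Thus $\bar y_{t+T}\le\bar y_t/2$ for a fixed $T$ and all large $t$, which gives $\rho<1$. Since $|u_t|\le C\sum_{k\ge t}e_k$, we also have $\limsup|u_t|^{1/t}\le\rho$.

**Step 2: Counting eigenvalues.** For admissible $\eta$, the gradient descent map is a local diffeomorphism outside a closed null set, so preimages of null sets are null. Apply Lemma A.2 to each of the finitely many $A_P$. For almost every $\theta_0$, at most $\dim T_P$ eigenvalues of $B$ have modulus above $\rho$.

The eigenvalue $1$ already has multiplicity $\dim\ker H_\theta\ge\dim T_P$. Hence $\ker H_\theta=T_P$, and every positive eigenvalue $\lambda$ of $H_\theta$ satisfies $1-\rho\le\eta\lambda\le1+\rho$. This gives $\kappa(H_\theta)\le\kappa_{\rm eff}$.

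**Step 3: The converse.** Let $\theta$ be nondegenerate with pattern $P$, and let $\lambda_-\le\lambda_+$ be its extreme positive eigenvalues. Choose an admissible $\eta$ near $2/(\lambda_-+\lambda_+)$, and put $\beta=\max_\pm|1-\eta\lambda_\pm|<1$.

For $\theta'$ near $\theta$, let $v$ be the component of $\theta'-\theta$ orthogonal to $T_P$. The gradient vanishes at $\theta'-v\in A_P$, so $\nabla\mathcal L(\theta')=H_\theta v+O(|\theta'-\theta||v|)$. In a small enough neighbourhood, each step therefore contracts $|v|$ by a factor at most $\beta+\delta<1$ and has length $O(|v|)$.

Trajectories from a smaller ball stay in this neighbourhood and converge to $A_P$ with $\rho\le\beta+\delta$. Letting $\delta\to0$ and $\eta\to2/(\lambda_-+\lambda_+)$ gives $\kappa^*(\mathbf n)\le\kappa(H_\theta)$.

When $\mathbf n=\mathbf r$, the orbit consists of signed permutations of $\theta^*$, so $\kappa^*(\mathbf r)=\kappa(H)$. ∎

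### A.3 Proof of Lemma 4.2 (Independent Copies)

Let $a$ be a class of hidden layer $l$, with outgoing vectors $o_i\in\mathbb R^{n_{l+1}}$. Suppose $\sum_{i\in a}t_i\tau_io_i=0$. Choose a teacher class $b$ of layer $l-1$. Define $u_{ij}=\tau_i\tau_jt_i/m_b$ for $i\in a$ and $j\in b$, with all other entries zero.

In the direction $u$, the derivative of $z^{l+1}$ is $\sigma'(z_a)h_b\sum_it_i\tau_io_i=0$, where $z_a=\tau_iz_i$ is the common signed pre-activation. So $u\in\ker H_\theta=T_P$.

Since $\bar u_{ib}=t_i$, equations (1) force $t=0$ for a teacher or null class, and force $t$ to be constant for a spare class. Both assertions follow. ∎

### A.4 Proof of Theorem 5.1 (Speed Limit)

By Theorem 4.1, it suffices to bound $\kappa(H_\theta)$ at a nondegenerate $\theta$ with pattern $P$. Counting neurons and applying Lemma 4.2 shows that the teacher classes satisfy $m_a\le s_l$.

Lift a perturbation $V$ of the teacher to the student by
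$$(EV)_{ij}=\frac{\tau_i\tau_j}{m_b}V_{ab}\qquad(i\in a,\ j\in b,\ \text{both teacher classes}),$$
with all other entries zero. This lift has three properties.

1. The point $\theta+EV$ satisfies (1) for the teacher $\theta^*+V$. Thus $f_{\theta+EV}=f_{\theta^*+V}$, and so $E^\top H_\theta E=H$.
2. We have $|EV|^2=\sum_{a,b}(m_a/m_b)V_{ab}^2$, so $E^\top E=K_m^{-1}$.
3. For $u\in T_P$, we have $\langle u,EV\rangle=\sum_{a,b}\sum_{i\in a}\bar u_{ib}V_{ab}/m_b=0$.

Hence $EK_m^{1/2}$ is an isometry into $T_P^\perp=(\ker H_\theta)^\perp$, and it compresses $H_\theta$ to $K_m^{1/2}HK_m^{1/2}$. The spectrum of this compression lies between the extreme positive eigenvalues of $H_\theta$. This proves the first inequality in (2). The second follows from $s^{-1}I\preceq K_m\preceq sI$.

For (a), the entries of $K_m$ are at most $1$ on the first layer and at least $1$ on the last. The compression therefore has an eigenvalue at most $\lambda_{\min}(H_1)$ and an eigenvalue at least $\lambda_{\max}(H_L)$.

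For (b), we have $s\le q$. Delete the spare and null neurons to obtain a minimum $\theta^\circ$, with pattern $P^\circ$ and width at most $qr_1$. With one hidden layer, equations (1) decouple over classes, and $H_{\theta^\circ}$ is a principal submatrix of $H_\theta$. Thus $T_{P^\circ}^\perp$ embeds in $T_P^\perp$. It follows that $\theta^\circ$ is nondegenerate and $\kappa(H_{\theta^\circ})\le\kappa(H_\theta)$. ∎

### A.5 Proof of Theorem 5.2 (Sharpness)

We construct nondegenerate minima and apply Theorem 4.1. Recall that $H_\theta$ and $JJ^\top$ have the same positive spectrum.

**Part (a).** Let $x$ be uniform on $[-1,1]$, and let $f^*=o\tanh x$ with $o\in\mathbb R^q$ and $|o|=\Lambda$. Split the neuron into $s$ copies whose outgoing vectors are orthogonal, have length $\Lambda/\sqrt s$, and sum to $o$. Let $Q$ project onto their span. With $\phi,\psi$ as in Section 4.2,
$$JJ^\top=\frac{\Lambda^2}{s}\,Q\otimes\psi\psi^\top+s\,I_q\otimes\phi\phi^\top .$$
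The rank is $s+q=\operatorname{codim}T_P$, so the minimum is nondegenerate.

Its extreme positive eigenvalues are those of the Gram matrix of $(\Lambda\psi/\sqrt s,\sqrt s\,\phi)$. The determinant of this matrix does not depend on $s$, and its trace is asymptotic to $\Lambda^2\|\psi\|^2/s$. The teacher is the case $s=1$. Hence $\kappa(H)/\kappa(H_\theta)\to s^2$ as $\Lambda\to\infty$.

**Part (b).** Let $x=\Lambda\xi$ with $\xi$ uniform on $[-1,1]$. The teacher is
$$h=\tanh(x/\Lambda),\qquad y_0=\sum_{k=1}^{s+1}c_k\tanh(kh),\qquad y_j=\tanh y_{j-1},\qquad f^*=y_{L-3},$$
with $c_1=\epsilon$ and all other $c_k=1$. Put $G=\prod_{j=1}^{L-3}(1-y_j^2)$ and
$$\psi_k=G\,\xi(1-h^2)\operatorname{sech}^2(kh),\qquad\phi_k=G\,h\operatorname{sech}^2(kh).$$
The derivatives with respect to the weights of layers $3,\dots,L$ form the family $\mathcal R$ consisting of
$$G\tanh(kh)\quad(1\le k\le s+1),\qquad \frac{Gy_j}{\prod_{i=1}^{j}(1-y_i^2)}\quad(1\le j\le L-3).$$
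As functions of $\xi$, none of these depends on $\Lambda$.

*Independence.* We claim that the $\psi_k$, the $\phi_k$ and $\mathcal R$ are jointly linearly independent at $\epsilon=0$. Divide a putative relation by $G$. By Lemma A.1(i), each $y_j$ with $j\ge1$ is transcendental over the field of the earlier layers. This removes the terms indexed by $j$, starting from the largest.

Next, $\xi$ is transcendental over $\mathbb C(e^{2\xi},e^{2h})$, which separates the $\psi_k$ from the remaining terms. This leaves one relation among the $\operatorname{sech}^2(kh)$, and one among the $h\operatorname{sech}^2(kh)$ and $\tanh(kh)$. Regard them as meromorphic identities in $h$. For the largest $k$ present, the double and then the simple pole at $h=\pi\mathrm i/(2k)$ cannot cancel. The claim follows. By continuity, the independence is uniform for small $\epsilon$.

*The split.* For $\epsilon>0$, put $\Psi(w)=\sum_kc_kw_k\psi_k$ and $v=(1,2,\dots,s+1)$. The teacher's derivatives are $\Lambda\Psi(v)$, the $c_k\phi_k$, and $\mathcal R$. In particular $H\succ0$.

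Let $\phi^\perp$ be the residual of $\phi_1$ after projection onto the span of the teacher's other derivatives. The span of the $\psi_k$ has dimension $s+1$, so it contains a subspace $N$ of dimension $s-1$ orthogonal to both $\phi^\perp$ and $\Psi(v)$.

Choose an orthogonal basis $\Psi(v_1),\dots,\Psi(v_s)$ of $\mathbb R\Psi(v)\oplus N$ with equal lengths and sum $\Psi(v)$. Then $\sum_iv_i=v$. Split the first neuron into $s$ copies with outgoing vectors $v_i$. The positive spectrum of $H_\theta$ is that of the Gram matrix $\Gamma$ of
$$\Lambda\Psi(v_1),\dots,\Lambda\Psi(v_s),\qquad\sqrt s\,c_k\phi_k\quad(1\le k\le s+1),\qquad\mathcal R .$$
These functions are independent and their number is $\operatorname{codim}T_P$, so $\theta$ is nondegenerate.

*The spectrum.* The first $s$ functions are orthogonal and the others are bounded. Hence
$$\lambda_{\max}(\Gamma)=\Lambda^2\|\Psi(v)\|^2/s+O(1).$$
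Each diagonal entry of $\Gamma^{-1}$ is the inverse squared distance of one function from the span of the others. Since $N\perp\phi^\perp$, the entry for $\sqrt s\,\epsilon\phi_1$ is exactly $(s\epsilon^2\|\phi^\perp\|^2)^{-1}$. The other entries are $O(1)$ for $\Lambda\ge1$, by uniform independence. The top eigenvalue of $\Gamma^{-1}$ lies between its largest diagonal entry and its trace, so
$$\lambda_{\min}(\Gamma)=s\epsilon^2\|\phi^\perp\|^2\big(1+O(\epsilon^2)\big).$$
The same two formulas, without the factors of $s$, hold for $H$. Letting $\epsilon\to0$ and $\Lambda\to\infty$ gives the ratio $s^2$. ∎

### A.6 Proof of Theorem 6.1 (Slowdown)

Let $\theta$ be nondegenerate with pattern $P$, with extreme positive eigenvalues $\lambda_\pm$ and $\kappa=\lambda_+/\lambda_-$.

**Part (a).** For a teacher neuron $a$, let $\delta_a(x)=\partial f^*/\partial z_a\in\mathbb R^q$. For $0\le l<L$, define
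$$\|g\|_l^2=\mathbb E\Big[g^2\sum_a|\delta_a|^2\Big],\qquad M_l=\sum_am_a,$$
where both sums run over the teacher neurons of layer $l+1$. The backpropagation recursion gives $\|g\|_{l-1}\le C\|g\|_l$. Also $\|g\|_l\le C\|g\|_\infty$, with the supremum taken over the support of $\mathcal D$.

Let $k_l$ be the number of non-null classes $b$ in layer $l$, and put $g_b=\sqrt{m_b}\,h_b$. Fix a teacher class $a$ of layer $l+1$ and $t\in\mathbb R^{k_l}$. Define $u_{ij}=\tau_i\tau_jt_b/\sqrt{m_b}$ for $i\in a$ and $j\in b$, with all other entries zero.

As in Appendix A.4, $u\perp T_P$ and $|u|^2=m_a|t|^2$. The perturbation shifts the signed pre-activation of every copy of $a$ by $\sum_bt_bg_b$, so $Ju=\delta_a\sum_bt_bg_b$. Summing the Rayleigh inequalities over $a$ gives
$$\lambda_-M_l|t|^2\le\Big\|\sum_bt_bg_b\Big\|_l^2\le\lambda_+M_l|t|^2 .\tag{4}$$

Let $S_l$ be the span of these $g_b$, and let $R_l=\max_{0\ne g\in S_l}\|g\|_\infty^2/\|g\|_l^2$. Both $k_0=d$ and $R_0$ depend only on the teacher and $\mathcal D$.

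For $l\ge1$, we have $h_b=\sigma(z)$ with $z\in S_{l-1}$. Put $Z=\|z\|_\infty$, which is positive by (4). The assumptions on $\sigma$ give $\|h_b\|_\infty=\sigma(Z)$ and $z\sigma(z)\ge z^2\sigma(Z)/Z$. Let $\Pi$ project onto $S_{l-1}$ in the inner product of $\|\cdot\|_l$. Then
$$\|\Pi h_b\|_l\ge\frac{\langle h_b,z\rangle_l}{\|z\|_l}\ge\|h_b\|_\infty\frac{\|z\|_l}{Z}\ge\frac{c\,\|h_b\|_\infty}{\sqrt{R_{l-1}}}.$$
By (4), the operator $\sum_bg_b\otimes g_b$ has norm at most $\lambda_+M_l$. Taking its trace on $S_{l-1}$ gives
$$\sum_b\|g_b\|_\infty^2\le CR_{l-1}\sum_b\|\Pi g_b\|_l^2\le CR_{l-1}k_{l-1}\lambda_+M_l.\tag{5}$$

The lower bound in (4) shows that the left side of (5) is at least $c\,k_l\lambda_-M_l$. Combined with Cauchy–Schwarz, it shows that this side is also at least $R_l\lambda_-M_l$. Therefore
$$\max(k_l,R_l)\le C\kappa\,k_{l-1}R_{l-1},$$
and induction gives $k_l\le C\kappa^{2^l-1}$.

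By Lemma 4.2, $n_l\le(k_l+1)(n_{l+1}+1)\le4k_ln_{l+1}$. Since $n_L=q$, we obtain $n\le C\prod_{l=1}^{L-1}k_l\le C\kappa^{2^L-L-1}$.

**Part (b), lower bound.** Write a feature as $h=\tanh(T\,e\cdot x)$ with $|e|=1$ and $T>0$. We claim that the normalized features $h/\|h\|$ can be covered by $O(\delta^{1-d})$ balls of radius $O(\sqrt\delta)$ in $L^2(\mathcal D)$.

For $T\le1$, the function $h/T$ is smooth in $(T,e)\in[0,1]\times S^{d-1}$ and has norm bounded below. So $O(\delta^{-d/2})$ balls suffice there.

For $T\ge1$, we have $\|h\|\asymp1$, and the bounded density gives
$$\|\partial_Th\|^2\le CT^{-3},\qquad\|\nabla_eh\|^2\le CT.$$
A range $[T,2T]$ with $T\le1/\delta$ therefore needs $O\big((T\delta)^{-1/2}(T/\delta)^{(d-1)/2}\big)$ balls. Since $d\ge3$, the sum over dyadic $T$ is $O(\delta^{1-d})$. Every feature with $T>1/\delta$ is within $O(\sqrt\delta)$ of one with $T=1/\delta$. This proves the claim.

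There are $k\ge cn$ non-null classes, and we may assume that $k$ is large. By (5), at least half of them have $\|g_b\|^2\le C\lambda_+/k$. By the claim, two of these have normalized features at squared distance $O(k^{-1/(d-1)})$. Applying (4) to the difference of these normalized features gives $\lambda_-k/\lambda_+\le Ck^{-1/(d-1)}$, as required.

**Part (b), upper bound.** Choose a cube $[-\ell,\ell]^d$ on which the density is bounded below, and write $x=(x_1,x')$. Put $N=\lceil n^{1/(d-1)}\rceil$. Add to the teacher $n-r_1$ spare neurons with zero outgoing weights and incoming weights $T(1,v_j)$, for distinct
$$v_j\in\frac1{2dN}\{1,\dots,N\}^{d-1}.$$
Then $T_P$ consists of the changes in these incoming weights, and $\lambda_+\le\operatorname{Tr}H_\theta\le Cn$.

As $T\to\infty$, the derivative on $T_P^\perp$ converges to
$$(V,c)\mapsto J_{\theta^*}V+g,\qquad g=\sum_jc_j\operatorname{sign}(x_1+v_j\cdot x'),\quad c_j\in\mathbb R^q.$$
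It suffices to prove $\|J_{\theta^*}V+g\|^2\ge c'(|V|^2+|c|^2)/N$. For large $T$, the minimum is then nondegenerate and has $\kappa\le CnN$.

On the part of the cube with $x_1>\ell/2$, the function $g$ is constant. For $V\ne0$, the function $J_{\theta^*}V$ is nonzero, analytic, and zero at the origin, so it is not constant there. By finite dimensionality, $|V|\le C\|J_{\theta^*}V+g\|$. Consequently $\|g\|\le C\|J_{\theta^*}V+g\|$ as well.

For $\omega=\pi k/\ell$ with $k$ a positive integer,
$$\int_{-\ell}^{\ell}g\,e^{-\mathrm i\omega x_1}dx_1=\frac2{\mathrm i\omega}\sum_jc_j\big(e^{\mathrm i\omega v_j\cdot x'}-(-1)^k\big).$$
If $k\ge2dN$, the sum has period $4dN\ell/k\le2\ell$ in each coordinate of $x'$. Whole periods cover at least half of each side of the cube. By orthogonality, the squared modulus of the sum integrates over $x'$ to at least $\ell^{d-1}|c|^2$. Parseval's identity in $x_1$ now gives
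$$\|g\|^2\ge c''|c|^2\sum_{k\ge2dN}k^{-2}\ge\frac{c''|c|^2}{2dN}.\qquad∎$$

### A.7 Momentum and Layerwise Step Sizes

**Momentum.** Consider $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+\beta(\theta_t-\theta_{t-1})$ with $0<\beta<1$. The update is a diffeomorphism of $\mathbb R^{2p}$. Suppose $\theta_t\to\theta\in A_P$ with $\rho<1$. The parameters then converge at rate at most $\rho'=\max(\rho,\beta)$.

Each eigenvalue $\lambda$ of $H_\theta$ contributes the two roots $\zeta_1,\zeta_2$ of $\zeta^2-(1+\beta-\eta\lambda)\zeta+\beta$ to the linearization. For $\lambda=0$, one root is $1$. Apply Lemma A.2 to the diagonal copy of $A_P$. For almost every initial pair $(\theta_0,\theta_{-1})$, the limit is nondegenerate and both roots have modulus at most $\rho'$ whenever $\lambda>0$.

Since $\beta=\zeta_1\zeta_2\le\rho'^2$, we have $\rho'=\rho$. Finally,
$$\eta\lambda=(1-\zeta_1)(1-\zeta_2)\in[(1-\rho)^2,(1+\rho)^2],$$
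so $\kappa_{\rm eff}\ge\kappa(H_\theta)^{1/2}\ge\kappa^*(\mathbf n)^{1/2}$.

**Layerwise step sizes.** Using step size $\eta\omega_l$ in layer $l$ is gradient descent in the coordinates $W_l/\sqrt{\omega_l}$. Each $T_P$ is a direct sum over layers, so it is unchanged. Appendices A.2 to A.4 then apply with $H$ written in the new coordinates. In (4), both bounds are divided by $\omega_{l+1}$. The lower bounds of Theorem 6.1 use only their ratio.

## B Related Work

**Geometry of overparameterization.** The affine description of the orbit follows Fukumizu and Amari (2000) and Şimşek et al. (2021). The even-split preconditioner and per-weight splitting come from Sareen et al. (2026), who also note the quartic directions created by splitting. Identifiability of deep tanh networks is due to Fefferman (1994) and Vlačić and Bölcskei (2021).

**Convergence near minima.** The closest dynamical work is Zhang, Zhang and Luo (2023). For one hidden layer and scalar output, they determine which branches of minima are Morse–Bott and which admit linear convergence of generic gradient flows. Theorem 4.1 is a quantitative version of this dichotomy for discrete time, any depth and any output dimension. Their classification does not compare the optimal rates at different widths, which is the subject of Theorems 5.1, 5.2 and 6.1.

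Xu and Du (2023) and Xiong et al. (2024) prove slowdowns for a single ReLU teacher neuron and for matrix sensing. Arora et al. (2018) study acceleration by depth in linear networks. Local linear convergence at Morse–Bott minima is standard (Rebjock and Boumal, 2023). Lemma A.2 uses the classical Lyapunov–Perron method together with the null-set argument of Lee et al. (2016).

**Conditioning.** Huang et al. (2026) optimize the condition number over signed splits of a particular family of non-global ReLU minima, also using test directions orthogonal to the kernel. Our trace estimate (5) is related to the sign-rank bound of Forster (2002). The packing and Fourier estimates in Theorem 6.1(b) are of the kind used for halfspaces in discrepancy theory (Matoušek, 1999).
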